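\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\def\R{\mathbb{R}}
\def\rP{\mathbb{P}}
\def\cE{\mathbb{E}}
\def\F{{\mathcal F}}
\def\P{{\mathcal P}}
\def\T{{\mathcal T}}
\def\sY{{\mathsf Y}}
\def\sU{{\mathsf U}}
\def\sZ{{\mathsf Z}}
\def\by{{\bf y}}
\def\bu{{\bf u}}
\allowdisplaybreaks

\begin{document}

\title[Hierarchical Common Information and Existence of Equilibria]{Hierarchical Common Information and Existence of Equilibria in Static Games with Finite Actions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Under a conditional density assumption, we determine which information structures guarantee a Nash equilibrium in every static game with finitely many actions and integrable costs. They are the hierarchical ones: some agents have nested information, the others know all of it, and given a common observation of the latter group, expected costs are jointly $w^*$-continuous in its policies. Sufficiency needs no density assumption. The assumption used for necessity holds for all finite-dimensional Gaussian observations, including singular ones, and there the criterion becomes an explicit condition on subspaces. In particular, three agents with scalar Gaussian observations, finite actions and bounded costs may have no equilibrium.
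\end{abstract}
\maketitle

\section{Introduction}

In the static teams of Radner \cite{Rad62} and the Bayesian games of Harsanyi \cite{Har67}, several agents act once, each on the basis of its own observation. A team has one cost function, and a game has one for each agent. When observations range over a continuum, the existence of a solution depends on the information structure. Existence results for teams with independent or dominated observations appear in \cite{GuYuBaLa15,Sal20,Yuk20}. Shared observations destroy the continuity on which they rest.

The common information approach \cite{NaMaTe13,NaGuLaBa14} handles shared observations through a coordinator, who sees what everybody sees and issues prescriptions. Saldi \cite{Sal23} carried this out for static teams on Polish spaces. He conditions on a common observation, endows prescriptions with the $w^*$-topology, and concludes by measurable selection. This suggests asking how much of the existence theory can be reached in this way. We answer this question for games with finite actions, over a class of information structures that contains all finite-dimensional Gaussian ones.

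Three sufficient conditions for the existence of an equilibrium are closest to our work. Milgrom and Weber \cite{MiWe85} and Balder \cite{Bal88} assume that the law of the observations is dominated by the product of its marginals. Hellman and Levy \cite{HeLe17} assume purely atomic beliefs and a smooth common knowledge relation. Jacobovic, Levy and Solan \cite{JaLeSo25} assume nested information and finite actions. In the other direction, Simon \cite{Sim03}, Hellman \cite{Hel14}, and Simon and Tomkowicz \cite{SiTo18} built games without equilibria from ergodic dynamics. A converse is given in \cite{HeLe17} for atomic beliefs, where the type space is chosen together with the costs. These results do not decide, for example, the case in which two agents see one Gaussian variable and a third agent sees another.

We call an information structure \emph{hierarchical} if, after a nested chain of less informed agents is removed, the remaining agents have a common observation given which expected costs are jointly $w^*$-continuous. Theorem~\ref{suff} shows that on such a structure every game with finite actions and integrable costs has an equilibrium. For finite actions and a common prior, with optimality understood almost surely, it contains the three sufficient conditions above.

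Theorem~\ref{nec} is the converse. It requires Assumption~\ref{as1}: whatever a group knows in common, and another agent does not, is described by a variable that has a positive density given that agent's observation. The joint law of the observations may be singular. Under this assumption, every structure that is not hierarchical carries a game with finite actions and no equilibrium. Thus, within this class, repeated use of the common information approach reaches every structure on which existence can be guaranteed.

For linear observations of a finite-dimensional state with positive density, let $W_i$ be the space of linear functionals seen by Agent~$i$. The criterion becomes
\[
W_i\cap\sum_{k\ne i}W_k\subset W_j\quad\text{whenever neither of $W_i$, $W_j$ contains the other.}
\]
We also obtain exact criteria for the sharing of atomless sources whose joint law is equivalent to a product, and for pairwise independent atomless observations.

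Several ideas come from earlier work. Integration of correspondences and measurable selection along a chain of agents are used in \cite{JaLeSo25}. We replace the approximation step used there by a fixed point on a tree of atoms. Making binary actions perform arithmetic is a device of \cite{DaGoPa09}. Nonexistence caused by a failure of convexity on a continuum appears, in other models, in \cite{KhRaSu99,LeMc15}. In our construction, the agents compute a commonly known number exactly and use it to force a policy along a path that is weakly, but not strongly, continuous.

\subsection{Notation and Conventions}

Observation spaces are standard Borel, and $\P(\sU)$ is the set of probability measures on $\sU$. Sub-$\sigma$-algebras are completed by the null sets, and relations between random variables hold almost surely. For a random element $z$, we write $\rP^z$ for a regular conditional law given its value. Two sets, subspaces or $\sigma$-algebras are \emph{incomparable} if neither contains the other. We give $\R^M$ the maximum norm.

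\section{Intrinsic Model for Static Games}

An \emph{information structure} is a probability measure $\rP$ on $\sY=\prod_{i=1}^N\sY_i$. Agent~$i$ observes the coordinate $y_i$ of $\by$. A \emph{finite game} on it consists of nonempty finite action sets $\sU_i$ and Borel costs $c_i(\by,\bu)$ that are $\rP$-integrable for each $\bu\in\prod_i\sU_i$. A hidden state entering the costs can be removed by conditioning on $\by$. A policy of Agent~$i$ is a Borel map $\gamma_i:\sY_i\to\P(\sU_i)$, and
\[
J_i(\gamma)\triangleq\cE\Bigl[\sum_{\bu}c_i(\by,\bu)\prod_{j=1}^N\gamma_j(y_j)(u_j)\Bigr].
\]

\begin{definition}
A profile $\gamma$ is an \emph{equilibrium} if no Agent~$i$ can lower $J_i$ by changing $\gamma_i$. An information structure is \emph{solvable} if every finite game on it has an equilibrium.
\end{definition}

In an equilibrium, $\gamma_i(y_i)$ is almost surely concentrated on the actions that minimize the conditional cost given $y_i$.

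\begin{definition}
A probability measure $\pi$ on $\prod_{i\in S}\sY_i$ with marginals $\pi_i$ is \emph{$w^*$-continuous} if
\[
(f_i)_{i\in S}\mapsto\int\prod_{i\in S}f_i(y_i)\,d\pi
\]
is jointly continuous on the product of the unit balls of the spaces $L_\infty(\pi_i)$, each with its $w^*$-topology. For $S=\emptyset$ the condition is void.
\end{definition}

Put $\F_i=\sigma(y_i)$. The \emph{common information} of a nonempty group $S$ is $\F_S=\bigcap_{i\in S}\F_i$. It is generated by a real random variable $z_S$, which is a Borel function of $y_i$ for each $i\in S$.

\begin{definition}\label{hier}
An information structure is \emph{hierarchical} if, after relabelling the agents, there are $m\in\{0,\ldots,N\}$ and a random variable $x_0$ such that
\[
\F_1\subset\cdots\subset\F_m\subset\sigma(x_0)\qquad\text{and}\qquad\sigma(x_0)\subset\F_i\ \text{ for all }i>m,
\]
and the conditional law of $(y_i)_{i>m}$ given $x_0$ is almost surely $w^*$-continuous.
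\end{definition}

There is a canonical candidate for this decomposition. Start with $I=\{1,\ldots,N\}$, and delete an agent $i\in I$ with $\F_i=\F_I$ as long as there is one. The set $I$ that remains is the \emph{core}. It does not depend on the order of deletion, because all agents that can be deleted at a given stage have the same information. We call the core \emph{regular} if it is empty, or if the conditional law of $(y_i)_{i\in I}$ given $z_I$ is almost surely $w^*$-continuous. A structure with a regular core is hierarchical.

The following assumption is used only for necessity.

\begin{assumption}\label{as1}
Let $I$ be the core. For every nonempty $S\subset I$ and every $r\in I$ with $\F_S\not\subset\F_r$, there is a $[0,1]$-valued random variable $s_{S,r}$ such that
\begin{itemize}
\item[(a)] $\F_S$ is generated by $\F_{S\cup\{r\}}$ and $s_{S,r}$;
\item[(b)] the conditional law of $s_{S,r}$ given $y_r$ has a strictly positive Lebesgue density $q_{S,r}(\,\cdot\,|y_r)$ on $[0,1]$.
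\end{itemize}
\end{assumption}

We say that the densities are \emph{bounded below} if $\inf_sq_{S,r}(s|y_r)>0$ for all $S$, $r$ and $y_r$. The bound may depend on $y_r$.

\section{Continuity, Selection and Integrals of Correspondences}

This section collects the tools that we use.

\begin{lemma}\label{cont}
If $\pi$ is $w^*$-continuous and $c\in L_1(\pi)$, then $(f_i)\mapsto\int c\prod_if_i\,d\pi$ is jointly $w^*$-continuous on the unit balls. Every law dominated by a product of probability measures is $w^*$-continuous.
\end{lemma}

\begin{proof}
The first claim is clear when $c$ is a product of bounded functions of the separate coordinates. Finite sums of such products are dense in $L_1(\pi)$, and the resulting approximation is uniform on the unit balls.

Product measures are plainly $w^*$-continuous. Let $d\pi=c\,d(\otimes_i\nu_i)$, and extend functions in $L_\infty(\pi_i)$ by zero outside $\{d\pi_i/d\nu_i>0\}$. This is a $w^*$-continuous map into $L_\infty(\nu_i)$, so the first claim applies.
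\end{proof}

In particular, the model of \cite{Sal23} is hierarchical with $m=0$. So is any structure whose conditional laws given the common information have countable support. Nested structures are hierarchical with $m=N$.

To paste together policies chosen under different conditional laws, we code functions by sequences. Fix a countable algebra generating the Borel sets of $\sY_i$, and list the simple functions over it with rational values as $\phi_1,\phi_2,\ldots$. For $\omega\in\mathbb N^{\mathbb N}$, let $f^\omega=\lim_n\phi_{\omega(n)}$ where a finite limit exists, and $f^\omega=0$ elsewhere. Then $f^\omega(y_i)$ is jointly Borel. Under any probability measure, every real Borel function agrees almost everywhere with some $f^\omega$. A countable family of functions, each on a prescribed $\sY_i$, is likewise coded by a single $\omega$.

\begin{lemma}\label{glue}
Let $z=h_i(y_i)$ almost surely for each $i\in S$, with $h_i$ Borel. Let $\Pi(z,f)$ be a property of countable families $f$ of Borel functions on the spaces $\sY_i$, $i\in S$. Suppose that $\{(z,\omega):\Pi(z,f^\omega)\}$ is Borel and that, for almost every $z$, the property is unaffected by changes of $f$ on $\rP^z$-null sets. Then
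\[
E=\{z:\Pi(z,f)\text{ holds for some }f\}
\]
is measurable for the completed law of $z$, and a single family $f$ satisfies $\Pi(z,f)$ for almost every $z\in E$.
\end{lemma}

\begin{proof}
Up to a null set, $E$ is the projection of the given Borel set, so it is analytic. The Jankov--von Neumann theorem \cite[Proposition 7.49]{BeSh78} gives a universally measurable selection $\omega(z)$. Make it Borel by a change on a null set, and extend it by a constant. For each member of the family that is defined on $\sY_i$, put $f(y_i)=f^{\omega(h_i(y_i))}(y_i)$. For almost every $z$, this family agrees $\rP^z$-almost surely with $f^{\omega(z)}$.
\end{proof}

Being an equilibrium under $\rP^z$ is such a property. Indeed, expected costs are Borel in $(z,\omega)$, and it suffices to test the countably many deviations that are simple over the fixed algebra and have rational values.

For a finite Borel measure $\nu$ and a correspondence $\Phi$ into $\R^M$, let $\int\Phi\,d\nu$ be the set of integrals of integrable Borel functions $g$ with $g(z)\in\Phi(z)$ almost everywhere.

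\begin{theorem}[\cite{Aum65,Art79,Gli52}]\label{tools}
\leavevmode
\begin{itemize}
\item[(a)] If $\nu$ is atomless, then $\int\Phi\,d\nu$ is convex.
\item[(b)] Let $g_n$ be $\R^M$-valued Borel functions dominated by one integrable function, with $\int g_n\,d\nu\to v$. Then $v=\int g\,d\nu$ for some $g$ such that $g(z)$ is a limit point of $(g_n(z))_n$ for almost every $z$.
\item[(c)] Let $K$ be a nonempty compact convex subset of a locally convex Hausdorff space. A correspondence from $K$ to itself with closed graph and nonempty convex values has a fixed point.
\end{itemize}
\end{theorem}

\section{Reduction along a Chain of Coordinators}

Fix a hierarchical structure and a finite game. Put $z_k=(y_1,\ldots,y_k)$ for $k\le m$, and $z_{m+1}=(y_1,\ldots,y_m,x_0)$. The $k$-th coordinator observes $z_k$. Every Agent~$j$ with $j\ge k$ knows it, say $z_k=h_{jk}(y_j)$.

Let $\pi_k(dz'|z)$ be the conditional law of $z_{k+1}$ given $z_k=z$. Fix the conditional laws $\rP^z$ given $z_{m+1}$, and at the lower levels use the versions $\rP^z=\int\rP^{z'}\pi_k(dz'|z)$. Set
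\[
\rho(z)\triangleq\int\sum_{j,\bu}|c_j(\by,\bu)|\,\rP^z(d\by).
\]
By backward induction, choose Borel sets $\sZ_k$ of full measure such that every $z\in\sZ_k$ has the following properties:
\begin{itemize}
\item $\rho(z)<\infty$;
\item $\rP^z$-almost surely, $z_k=z$ and $h_{jk}(y_j)=z$ for all $j\ge k$;
\item if $k\le m$, then $\pi_k(\sZ_{k+1}|z)=1$;
\item if $k=m+1$, then the law of $(y_i)_{i>m}$ under $\rP^z$ is $w^*$-continuous.
\end{itemize}

For $z\in\sZ_k$ and $\alpha\in\prod_{j<k}\P(\sU_j)$, let $G(z,\alpha)$ be the game played under $\rP^z$ by the agents $j\ge k$, while each Agent~$j<k$ is held to the mixed action $\alpha_j$. To a profile $\gamma$ of this game attach a vector $v(z,\alpha,\gamma)\in\R^M$, where $M=\sum_{j\le m}|\sU_j|$. Its coordinate $v_{j,u}$ is the expected cost of Agent~$j$ under $\rP^z$ when that agent's policy is replaced by the constant action $u$. Its norm is at most $\rho(z)$. Define
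\[
V_k(z,\alpha)\triangleq\{v(z,\alpha,\gamma):\gamma\text{ is an equilibrium of }G(z,\alpha)\}.
\]
For $k\le m$ and $v\in\R^M$, let $B_k(v)$ be the set of minimizers of $\alpha_k\mapsto\sum_u\alpha_k(u)v_{k,u}$ over $\P(\sU_k)$.

\begin{lemma}\label{rec}
Let $k\le m$ and $z\in\sZ_k$. Then $v\in V_k(z,\alpha)$ if and only if there is $\alpha_k\in B_k(v)$ with
\[
v\in\int V_{k+1}\bigl(z',(\alpha,\alpha_k)\bigr)\,\pi_k(dz'|z).
\]
\end{lemma}

\begin{proof}
Under $\rP^z$ the observation $y_k$ is constant. A profile therefore consists of a mixed action $\alpha_k$ and a profile $\gamma$ of the agents $j>k$. Its vector is
\[
v=\int v\bigl(z',(\alpha,\alpha_k),\gamma\bigr)\,\pi_k(dz'|z),
\]
and Agent~$k$ has no profitable deviation exactly when $\alpha_k\in B_k(v)$.

The other agents have no profitable deviation exactly when $\gamma$ is an equilibrium of $G(z',(\alpha,\alpha_k))$ for almost every $z'$. One direction follows by integration. If the condition fails, one of the countably many test deviations of some Agent~$j$ is profitable for a set of $z'$ of positive measure. That agent knows $z'$, and gains by deviating on this set only.

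This proves the forward implication. Conversely, let $g$ be a selection with integral $v$. Apply Lemma~\ref{glue} under $\rP^z$ to the property that $\gamma$ is an equilibrium of $G(z',(\alpha,\alpha_k))$ with vector $g(z')$. Then $(\alpha_k,\gamma)$ is an equilibrium with vector $v$.
\end{proof}

\begin{lemma}\label{nonempty}
For $k\le m+1$ and $z\in\sZ_k$, the correspondence $V_k(z,\,\cdot\,)$ has closed graph and nonempty values.
\end{lemma}

\begin{proof}
For $z\in\sZ_{m+1}$, let $\Lambda(z)$ be the set of profiles of the agents $i>m$, modulo $\rP^z$-null sets, with the product of the $w^*$-topologies. It is convex, compact and metrizable. By Lemma~\ref{cont}, the expected costs in $G(z,\alpha)$ and the vector $v(z,\alpha,\lambda)$ are jointly continuous in $\alpha$ and $\lambda\in\Lambda(z)$. Hence $V_{m+1}(z,\,\cdot\,)$ has closed graph.

Let $k\le m$, and suppose the graphs are closed at level $k+1$. Let $v^n\in V_k(z,\alpha^n)$ with $(\alpha^n,v^n)\to(\alpha,v)$. Lemma~\ref{rec} gives mixed actions $\alpha^n_k$ and selections $g_n$, which are dominated by $\rho$. Along a subsequence, $\alpha_k^n\to\alpha_k\in B_k(v)$. Theorem~\ref{tools}(b) gives a selection of $V_{k+1}(\,\cdot\,,(\alpha,\alpha_k))$ with integral $v$. So $v\in V_k(z,\alpha)$.

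We prove nonemptiness by backward induction on $k$. The integrals in Lemma~\ref{rec} need not be convex when there are atoms, so we solve for all atoms at once. Let $\T$ be the countable tree with root $z$ in which the children of a node $t\in\sZ_l$, $l\le m$, are the atoms of $\pi_l(\,\cdot\,|t)$. Let $\pi^c_t$ be the atomless part of this measure. Attach variables to the nodes as follows:
\begin{itemize}
\item to a node $t$ of level $l\le m$, a mixed action $\beta(t)\in\P(\sU_l)$ and a vector $r(t)\in\R^M$ with $|r(t)|\le\int\rho\,d\pi_t^c$;
\item to a node $t$ of level $m+1$, a profile $\lambda(t)\in\Lambda(t)$.
\end{itemize}
These variables range over a compact convex metrizable product $K$. Let $\alpha(t)$ be the list $\alpha$ followed by the mixed actions at the strict ancestors of $t$. Put $v(t)=v(t,\alpha(t),\lambda(t))$ at level $m+1$, and
\[
v(t)=r(t)+\sum_{t'\text{ child of }t}\pi_l(\{t'\}|t)\,v(t')
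\]
at levels $l\le m$. Inductively $|v(t)|\le\rho(t)$, so the series converge uniformly and each $v(t)$ is continuous on $K$.

Consider the requirements
\[
\beta(t)\in B_l(v(t)),\qquad r(t)\in\int V_{l+1}\bigl(z',(\alpha(t),\beta(t))\bigr)\,\pi_t^c(dz')
\]
at levels $l\le m$. At level $m+1$, require each $\lambda_i(t)$ to be a best response to the other components of $\lambda(t)$ in $G(t,\alpha(t))$. Together these define a correspondence from $K$ to itself. The integrals are nonempty by the induction hypothesis and Lemma~\ref{glue}. They are convex by Theorem~\ref{tools}(a), and have closed graph by Theorem~\ref{tools}(b). The best response sets have the same three properties. Theorem~\ref{tools}(c) gives a fixed point.

At this point, Lemma~\ref{rec} shows that $v(t)\in V_l(t,\alpha(t))$ for every node, starting from the last level. At the root we obtain $V_k(z,\alpha)\ne\emptyset$. For $k=m+1$ the tree has one node, and no induction hypothesis is used.
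\end{proof}

\begin{theorem}\label{suff}
Every hierarchical information structure is solvable.
\end{theorem}

\begin{proof}
By Lemma~\ref{nonempty} with $k=1$, the game has an equilibrium under $\rP^z$ for almost every value $z$ of $z_1$. All agents know $z_1$, so Lemma~\ref{glue} gives one profile that is an equilibrium under almost every $\rP^z$. By integration it is an equilibrium under $\rP$.
\end{proof}

\section{Construction of Games without Equilibria}

In this section the core $I$ is nonempty and Assumption~\ref{as1} holds. Agents outside the core receive a single action and play no part. We write $x_0=z_I$ and $s_{j,r}=s_{\{j\},r}$. By the definition of the core,
\begin{equation}\label{core}
\F_i\ne\F_I\qquad\text{for all }i\in I.
\end{equation}

\subsection{Circuits}

A \emph{circuit} has finitely many \emph{registers}, each owned by one agent. The value of a register $v$ of Agent~$i$ is an unknown $\F_i$-measurable function with values in $[0,1]$, also written $v$. A \emph{reading} of Agent~$i$ is an expression
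\begin{equation}\label{reading}
g=\cE\Bigl[\sum_{l=1}^LR_l(\by)\prod_{w\in A_l}w\,\Big|\,y_i\Bigr].
\end{equation}
Here $\cE[|R_l|\,|\,y_i]<\infty$, and each $A_l$ is a possibly empty set of registers whose owners are distinct and different from $i$. Readings include all real $\F_i$-measurable functions, and they are closed under sums and under multiplication by such functions.

Let $H(t)$ be $\{1\}$ for $t>0$, $\{0\}$ for $t<0$, and $[0,1]$ for $t=0$. Each register $v$ has one \emph{rule} $v\in H(g)$, where $g$ is a reading of its owner. A \emph{solution} is a choice of values satisfying all rules almost surely.

\begin{lemma}\label{game}
If a circuit has no solution, then some finite game has no equilibrium. Agent~$i$ has $2^{n_i}$ actions in this game, where $n_i$ is the number of its registers. If every weight $|R_l|$ is bounded by a function of the reader's observation, then the costs can be taken bounded.
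\end{lemma}

\begin{proof}
An action of Agent~$i$ is a bit $u^v$ for each of its registers $v$. The rule $v\in H(g)$, with $g$ as in (\ref{reading}), contributes
\[
-\chi_v(y_i)\,u^v\sum_lR_l(\by)\prod_{w\in A_l}u^w
\]
to $c_i$. The function $\chi_v>0$ is chosen to make this term integrable, or bounded under the last hypothesis.

Given an equilibrium, let $v$ be the probability of $u^v=1$ given the owner's observation. Different agents randomize independently. Thus the conditional cost of an action of Agent~$i$ is $-\sum_v\chi_vu^vg_v$, where $g_v$ is the reading in the rule of $v$. Every minimizer has $u^v=1$ if $g_v>0$, and $u^v=0$ if $g_v<0$. The probabilities therefore form a solution.
\end{proof}

Assumption~\ref{as1} lets an agent integrate over what it does not see. Let $\F_S\not\subset\F_r$, and let $f=f(z,s_{S,r})$ be bounded, where $z=z_{S\cup\{r\}}$. If $\sup_s|k(y_r,s)|<\infty$, then
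\begin{equation}\label{read}
\int_0^1k(y_r,s)f(z,s)\,ds=\cE\biggl[\frac{k(y_r,s_{S,r})}{q_{S,r}(s_{S,r}|y_r)}\,f\,\bigg|\,y_r\biggr].
\end{equation}
When $f$ is a register of another agent, the right side is a reading of Agent~$r$. We denote it by $\int kf\,ds$. It equals the left side whenever the value of $f$ is $\F_S$-measurable. Note also that the law of $(z,s_{S,r})$ is equivalent to the product of the law of $z$ and Lebesgue measure.

Suppose $\F_a$ and $\F_b$ are incomparable. Put $z=z_{\{a,b\}}$, $s=s_{a,b}$ and $s'=s_{b,a}$, so that $\F_a=\sigma(z,s)$ and $\F_b=\sigma(z,s')$. Define
\[
T_{ab}f(z,s')\triangleq\int_0^1e^{ss'}f(z,s)\,ds,\qquad
T_{ba}\ell(z,s)\triangleq\int_0^1e^{ss'}\ell(z,s')\,ds'.
\]
The next lemma lets Agent~$b$ enforce a prescribed value of a register of Agent~$a$.

\begin{lemma}\label{pin}
Let $\F_a$ and $\F_b$ be incomparable, and let $h$ be a reading of Agent~$b$. Give Agent~$a$ a register $v$ and Agent~$b$ a register $\ell$, with rules
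\[
\ell\in H(T_{ab}v-h),\qquad v\in H\bigl(T_{ba}(1-2\ell)\bigr).
\]
If in some solution $h=T_{ab}F$, where $F$ is $\F_a$-measurable with values in $[0,1]$, then $v=F$ in that solution.
\end{lemma}

\begin{proof}
The two rules give
\[
(2\ell-1)\,T_{ab}(v-F)=|T_{ab}(v-F)|,\qquad (v-F)\,T_{ba}(2\ell-1)\le0.
\]
Integrate the first relation in $s'$ and the second in $s$. By Fubini's theorem, the left sides have the same integral for almost every $z$. Hence $T_{ab}(v-F)=0$. For almost every $z$, the entire function $s'\mapsto\int_0^1e^{ss'}(v-F)(z,s)\,ds$ then vanishes identically. All moments of $(v-F)(z,\,\cdot\,)$ are zero, so $v=F$.
\end{proof}

\begin{lemma}\label{hold}
Let $\F_j\not\subset\F_r$, and let $g$ be a reading of Agent~$r$. One can add at most three registers, including a register $v$ of Agent~$r$, with the following property. In every solution in which $g$ is $\F_{\{j,r\}}$-measurable and $[0,1]$-valued, we have $v=g$.
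\end{lemma}

\begin{proof}
Suppose first that $\F_r\subset\F_j$. Then $v=\cE[v|y_j]$ is a reading of Agent~$j$. Give Agent~$j$ a register $\tau\in H(v-s_{j,r})$, so that Agent~$r$ has the reading $\int\tau\,ds=v$. Impose $v\in H(g-\int\tau\,ds)$. Then $v\in H(g-v)$, which forces $v=g$ when $0\le g\le1$.

Otherwise $\F_j$ and $\F_r$ are incomparable. Give Agent~$r$ a register $\tau\in H(g-s_{r,j})$. Under the stated conditions on $g$, the reading $\int\tau\,ds$ of Agent~$j$ equals $g$. So its reading $h=(T_{rj}1)\int\tau\,ds$ equals $T_{rj}g$. Apply Lemma~\ref{pin} with $(a,b)=(r,j)$.
\end{proof}

Repeating this step produces an average that all agents in the core know exactly.

\begin{lemma}\label{avg}
For each $r\in I$ there is an integrable function $\varphi(\by)>0$ with the following property. Given a register $d$ of Agent~$r$, one can add at most $3N$ registers so that every agent in $I$ has a reading equal to $\cE[\varphi d\,|\,x_0]$ in every solution.
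\end{lemma}

\begin{proof}
List $I$ as $r_1=r,r_2,\ldots,r_n$, and put $S_k=\{r_1,\ldots,r_k\}$. We construct registers $d_k$, each owned by a member of $S_k$, and $\F_{S_k}$-measurable functions $\varphi_k>0$ with $\cE[\varphi_k|\F_{S_{k+1}}]=1$, such that in every solution
\[
d_1=d,\qquad d_{k+1}=\cE[\varphi_kd_k\,|\,\F_{S_{k+1}}].
\]
If $\F_{S_k}\subset\F_{r_{k+1}}$, take $d_{k+1}=d_k$ and $\varphi_k=1$.

Otherwise, use (\ref{read}) for the pair $(S_k,r_{k+1})$, and call its variable and density $s$ and $q$. Agent~$r_{k+1}$ has the reading $g=\int d_k\,ds$, which is $\F_{S_{k+1}}$-measurable and $[0,1]$-valued. Hence
\[
g=\cE[\varphi_kd_k|\F_{S_{k+1}}],\qquad\text{where }\varphi_k=\cE\bigl[1/q(s|y_{r_{k+1}})\,\big|\,\F_{S_k}\bigr].
\]
Replacing $d_k$ by $1$ gives the normalization of $\varphi_k$. The owner $j$ of $d_k$ belongs to $S_k$, so $\F_j\not\subset\F_{r_{k+1}}$. Lemma~\ref{hold} supplies a register $d_{k+1}=g$.

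By the tower property, $d_n=\cE[\varphi d|x_0]$ with $\varphi=\varphi_1\cdots\varphi_{n-1}$. Every Agent~$i$ other than the owner $j$ of $d_n$ has the reading $\cE[d_n|y_i]=d_n$. By (\ref{core}), some $i\in I$ satisfies $\F_j\not\subset\F_i$. Lemma~\ref{hold} gives that agent a copy of $d_n$, which Agent~$j$ can read.
\end{proof}

\subsection{Oscillating Policies}

If the core is not regular, there are oscillations that one agent can detect and that disappear under one of the operators $T_{ab}$.

\begin{lemma}\label{osc}
Suppose the core is not regular. Then there exist
\begin{itemize}
\item agents $a,b,r\in I$ with $r\ne a$ and with $\F_a,\F_b$ incomparable;
\item a set $J\subset I\setminus\{a,r\}$ with $\F_a\not\subset\F_i$ for all $i\in J$;
\item $\F_a$-measurable functions $f_a^n$ with values in $[-1,1]$, and $\F_i$-measurable functions $f_i^n$, $i\in J$, with values in $\{-1,1\}$;
\item a number $\eta>0$ and an event $B\in\F_I$ with $\rP(B)>0$;
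\end{itemize}
such that $T_{ab}f_a^n\to0$ in probability and, for all $n$,
\begin{equation}\label{detect}
\rP(g_n>\eta\,|\,x_0)\ge\eta\ \text{ on }B,\qquad\text{where }g_n\triangleq\cE\Bigl[f_a^n\prod_{i\in J}f_i^n\,\Big|\,y_r\Bigr].
\end{equation}
\end{lemma}

\begin{proof}
\emph{Case 1: $\F_{\{i,j\}}\ne\F_I$ for two distinct $i,j\in I$.}
There are $a\ne r$ such that $\F_a$ is minimal under inclusion in the core and $\F_{\{a,r\}}\ne\F_I$. Indeed, if $\F_i$ is minimal, take $(a,r)=(i,j)$. If not, take a minimal $\F_a\subsetneq\F_i$, put $r=i$, and use (\ref{core}).

Choose $b\in I$ with $\F_{\{a,r\}}\not\subset\F_b$. Then $\F_a\not\subset\F_b$, and minimality gives $\F_b\not\subset\F_a$. Put $t=s_{\{a,r\},b}$, $J=\emptyset$ and $f_a^n=\cos(nt)$.

By (\ref{read}), $T_{ab}f_a^n=\cE[R\cos(nt)|y_b]$ for a fixed integrable $R$. Since $t$ has a density given $y_b$, this tends to zero almost surely by the Riemann--Lebesgue lemma. Agent~$r$ knows $t$, so $g_n=\cos(nt)$. Since $t$ also has a density given $x_0$, we have $\rP(g_n>1/2\,|\,x_0)\to1/3$ almost surely. After finitely many terms are dropped, (\ref{detect}) holds with $\eta=1/4$ on an event $B\in\F_I$ of positive probability.

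\emph{Case 2: $\F_{\{i,j\}}=\F_I$ for all distinct $i,j\in I$.}
By (\ref{core}), all pairs in the core are incomparable. Fix a value $z$ of $x_0$ for which $w^*$-continuity fails, and work under $\rP^z$. Outside a null set of $z$, the conditional laws given each $y_i$ remain valid under $\rP^z$.

There are sequences $f_i^n\rightharpoonup^*f_i$ in the unit balls for which $\int\prod_if_i^n$ does not converge to $\int\prod_if_i$. Expand the difference by changing one factor at a time. For some $a$, the term containing $f_a^n-f_a$ stays away from zero along a subsequence. After halving that factor and renaming the functions, we obtain sequences in the unit balls with
\[
f_a^n\rightharpoonup^*0,\qquad\Bigl|\int\prod_{i\in I}f_i^n\,d\rP^z\Bigr|\ge4\eta
\]
for some rational $\eta>0$.

Let $b=r$ be the first agent in $I\setminus\{a\}$, and let $J=I\setminus\{a,r\}$. The integral is linear in each factor. We can therefore replace the $f_i^n$, $i\in J$, one at a time by $\{-1,1\}$-valued functions without decreasing its modulus. Then $\int|g_n|\,d\rP^z\ge4\eta$. Changing the sign of $f_a^n$ if needed, we get $\int g_n^+\,d\rP^z\ge2\eta$. As $|g_n|\le1$, it follows that $\rP^z(g_n>\eta)\ge\eta$.

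For almost every $z$, the variable $s_{a,b}$ determines $y_a$ under $\rP^z$ and has a law equivalent to Lebesgue measure. So $f_a^n\rightharpoonup^*0$ implies that $T_{ab}f_a^n(z,s')\to0$ for each $s'$.

We have obtained functions with the stated ranges such that
\[
\rP^z(g_n>\eta)\ge\eta\ \text{ for all }n,\qquad\int|T_{ab}f_a^n|\,d\rP^z\to0.
\]
For fixed $(a,\eta)$, this is a property of the kind in Lemma~\ref{glue}. There are countably many pairs $(a,\eta)$, and the set of $z$ under consideration is not null. So one pair works on a Borel set of positive measure, which defines $B$. Choose the functions on $B$ by Lemma~\ref{glue}, and put $f_a^n=0$ and $f_i^n=1$ outside $B$.
\end{proof}

\begin{theorem}\label{nec}
Suppose Assumption~\ref{as1} holds and the core is not regular. Then there is a finite game without an equilibrium, in which the number of actions is bounded by a function of $N$ alone. If the densities are bounded below, the costs can be taken bounded.
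\end{theorem}

\begin{proof}
Take the data of Lemma~\ref{osc}. Passing to a subsequence, we may assume that
\begin{equation}\label{sum}
\sum_{n\ge1}2^n|T_{ab}f_a^n|<\infty\quad\text{almost surely.}
\end{equation}
Let $\varphi$ be given by Lemma~\ref{avg} for Agent~$r$. Since $\varphi>0$, we can shrink $B$, keeping $\rP(B)>0$, and find $\delta>0$ with $\rP(\varphi<\delta\,|\,x_0)\le\eta/2$ on $B$. With $\kappa=\delta\eta/2$, relation (\ref{detect}) gives
\begin{equation}\label{kappa}
\cE[\varphi1_{\{g_n>\eta\}}\,|\,x_0]\ge\kappa\quad\text{on }B,\ \text{ for all }n.
\end{equation}

\emph{Step 1: a commonly known parameter.}
Give Agent~$r$ two registers $d^0,d^1$, whose rules are set in Step~2. Apply Lemma~\ref{avg} to both. Every agent in $I$ then has a reading that equals
\begin{equation}\label{theta}
\theta\triangleq1-\kappa^{-1}\cE[\varphi(d^0+d^1)\,|\,x_0]
\end{equation}
in every solution. This variable is $\F_I$-measurable, and $\theta\le1$.

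For $n\ge1$, let $w_n:\R\to[0,1]$ be the continuous function that equals $1$ on $[2^{-n},2^{1-n}]$, vanishes outside $(3\cdot2^{-n-2},3\cdot2^{-n})$, and is linear on the two remaining intervals. Then $|w_n'|\le2^{n+2}$. At any point, at most one $w_n$ with $n$ of a given parity is nonzero.

For each $i\in J\cup\{b\}$, give Agent~$a$ a register $\tau_i\in H(\theta-s_{a,i})$. Let $k_n$ be $\F_i$-measurable with $\sum_n2^n|k_n|<\infty$. By (\ref{read}), Agent~$i$ has the reading
\begin{equation}\label{nonlin}
\int\Bigl(\sum_nw_n'(s)k_n\Bigr)\tau_i\,ds
=\sum_nk_n\int_0^{\max(\theta,0)}w_n'(s)\,ds=\sum_nw_n(\theta)k_n .
\end{equation}

\emph{Step 2: the remaining rules.}
For $e\in\{0,1\}$, write $\sum^e$ for the sum over $n\ge1$ with $n\equiv e\pmod2$. Put
\[
F^e\triangleq\tfrac12\Bigl(1+{\sum}^ew_n(\theta)f_a^n\Bigr).
\]
This function is $\F_a$-measurable with values in $[0,1]$. Both $a$ and $b$ know $\theta$, so
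\[
T_{ab}F^e=\tfrac12\Bigl(T_{ab}1+{\sum}^ew_n(\theta)T_{ab}f_a^n\Bigr).
\]
By (\ref{sum}) and (\ref{nonlin}), this is the value of a reading of Agent~$b$. Lemma~\ref{pin} gives Agent~$a$ a register $v_a^e$ that equals $F^e$ in every solution.

Using (\ref{nonlin}) again, give each $i\in J$ a register with the rule
\[
v_i^e\in H\Bigl({\sum}^e4^{-n}w_n(\theta)f_i^n\Bigr).
\]
Finally, impose
\begin{equation}\label{drule}
d^e\in H\Bigl(\cE\Bigl[\prod_{i\in J\cup\{a\}}(2v_i^e-1)\,\Big|\,y_r\Bigr]-\eta\Bigr).
\end{equation}

\emph{Step 3: there is no solution.}
Suppose there is one. On the event $\{\theta\le0\}$ we have $v_a^0=v_a^1=1/2$. This event belongs to $\F_I\subset\F_r$, so (\ref{drule}) gives $d^0=d^1=0$ on it. Then (\ref{theta}) gives $\theta=1$ on it. Hence the event is null, and $0<\theta\le1$ almost surely.

It follows that, for some $n$, the event
\[
E=B\cap\{2^{-n}\le\theta\le2^{1-n}\}\in\F_I
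\]
has positive probability. Let $e$ be the parity of $n$. On $E$ we have $2v_i^e-1=f_i^n$ for all $i\in J\cup\{a\}$. By (\ref{drule}), $d^e\ge1_{\{g_n>\eta\}}$ on $E$. Now (\ref{kappa}) and (\ref{theta}) give $\theta\le0$ on $E$, a contradiction.

The circuit has $O(N)$ registers. Every weight in it is either a function of the reader's observation, or has the form $k/q$ of (\ref{read}) with $k$ bounded by such a function. All claims follow from Lemma~\ref{game}.
\end{proof}

\section{Characterization of Solvable Information Structures}

\begin{theorem}\label{main}
Under Assumption~\ref{as1}, the following are equivalent.
\begin{itemize}
\item[(i)] Every finite game on the information structure has an equilibrium.
\item[(ii)] The core is regular.
\item[(iii)] The information structure is hierarchical.
\end{itemize}
If the densities are bounded below, one may restrict \textup{(i)} to bounded costs.
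\end{theorem}

\begin{proof}
Theorem~\ref{nec} gives (i)$\Rightarrow$(ii), also in the bounded case. For (ii)$\Rightarrow$(iii), label the deleted agents in the order of deletion. Take $x_0=z_I$, or $x_0=y_N$ if the core is empty. Theorem~\ref{suff} gives (iii)$\Rightarrow$(i).
\end{proof}

\subsection{Particular Cases}

Let the state $x\in\R^d$ have an almost everywhere positive density, and let $y_i=C_ix$ for real matrices $C_i$. Let $W_i$ be the row space of $C_i$. Any sensor noise is included in $x$. After centering, every finite-dimensional jointly Gaussian family of observations has this form with $x$ standard Gaussian.

\begin{corollary}\label{linear}
This information structure is solvable if and only if
\begin{equation}\label{crit}
W_i\cap\sum_{k\ne i}W_k\subset W_j\qquad\text{whenever $W_i$ and $W_j$ are incomparable.}
\end{equation}
If $x$ is Gaussian and \textup{(\ref{crit})} fails, then some finite game with bounded costs has no equilibrium.
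\end{corollary}

\begin{proof}
\emph{Assumption~\ref{as1} holds.}
An event in $\F_S$ is invariant, up to Lebesgue null sets, under each translation in $\ker C_i$, $i\in S$. It is therefore invariant under the sum of these kernels. By Fubini's theorem, $\F_S$ is generated by the functionals in $W_S=\bigcap_{i\in S}W_i$.

Suppose $W_S\not\subset W_r$. Let $\xi\in\R^k$ be the vector of values at $x$ of a basis of a complement of $W_S\cap W_r$ in $W_S$. These functionals are linearly independent modulo $W_r$, so $\xi$ has a positive density $p(\xi|y_r)$ given $y_r$. Take a nondegenerate Gaussian density $\nu$ on $\R^k$, and a Borel isomorphism $\psi:\R^k\to[0,1]$ carrying it to Lebesgue measure. Then $s_{S,r}=\psi(\xi)$ has the required properties, with density $p(\xi|y_r)/\nu(\xi)$.

If $x$ is Gaussian, then $p(\,\cdot\,|y_r)$ is Gaussian with a fixed covariance $\Sigma$. Choosing $\nu$ with covariance $\Sigma/2$ makes the ratio bounded below for each $y_r$.

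\emph{A nonempty core is regular exactly when the spaces $W_i/W_I$, $i\in I$, are linearly independent.}
Choose complements $W_i'$ of $W_I$ in $W_i$. If the quotients are independent, the coordinates in these complements have a joint density given $z_I$, and Lemma~\ref{cont} applies.

Otherwise there are $\zeta_i\in W_i'$, not all zero, with $\sum_i\zeta_i\in W_I$. Given $z_I$, the product of the functions $\exp(\sqrt{-1}\,n\zeta_i(x))$ is a constant of modulus one. Each factor with $\zeta_i\ne0$ tends to zero in the $w^*$-topology. Taking real and imaginary parts shows that $w^*$-continuity fails.

\emph{This is equivalent to \textup{(\ref{crit})}.}
The space of a deleted agent is comparable with every other space. If the core is empty, (\ref{crit}) is therefore void. Otherwise the deleted spaces lie in $W_I$. Put $D_i=W_i\cap\sum_{k\ne i}W_k$. Independence of the quotients gives $D_i\subset W_I$ for $i\in I$, and hence (\ref{crit}).

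Conversely, assume (\ref{crit}), and let $W_i$ be minimal in the core. Each $W_j$, $j\in I$, either contains $W_i$ or is incomparable with it. So $D_i\subset W_I$. If the space of another core agent contained $W_i$, we would have $W_i=D_i\subset W_I$, contrary to the definition of the core. Thus all spaces in the core are minimal, and $D_i\subset W_I$ for all $i\in I$. This is the required independence. Theorem~\ref{main} completes the proof.
\end{proof}

Condition (\ref{crit}) always holds for two agents. For three agents and independent standard Gaussian variables $x_1,x_2$, it fails when $(y_1,y_2,y_3)$ is any of
\[
(x_1,\,x_1,\,x_2),\qquad(x_1,\,x_2,\,x_1+x_2),\qquad\bigl(x_1,\,x_2,\,(x_1,x_2)\bigr).
\]
Each of these structures carries a finite game with bounded costs and no equilibrium. The first becomes solvable if the third agent observes nothing.

\begin{corollary}
Let $x_1,\ldots,x_d$ be atomless sources whose joint law is equivalent to the product of their laws. Let $A_l$ be the set of agents who observe $x_l$, and suppose there are no other observations. The structure is solvable if and only if every $A_l$ with at least two members is comparable with every $A_k$.
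\end{corollary}

\begin{proof}
After a Borel isomorphism of each source, $x$ has a positive density on $\R^d$, and the $W_i$ are coordinate subspaces. Condition (\ref{crit}) fails exactly when there are agents $i,j$ and sources $l,k$ with $|A_l|\ge2$, $i\in A_l\setminus A_k$ and $j\in A_k\setminus A_l$.
\end{proof}

\begin{corollary}
Let $N\ge2$, and let the observations be atomless and pairwise independent. Every finite game with bounded costs has an equilibrium if and only if $\rP$ is $w^*$-continuous.
\end{corollary}

\begin{proof}
Here $\F_S$ is trivial for $|S|\ge2$, so all agents belong to the core. Assumption~\ref{as1} holds with $q=1$, taking for $s_{i,r}$ a uniform variable that generates $\F_i$. Apply Theorem~\ref{main}.
\end{proof}

\begin{remark}
Let $y_1,y_2$ be independent and uniform on $\R/\mathbb Z$, and let $y_3=y_1+y_2+w$ with $w$ independent of both. These observations are pairwise independent, and
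\[
\cE[f_1(y_1)f_2(y_2)f_3(y_3)]=\sum_{k\in\mathbb Z}\hat f_1(-k)\hat f_2(-k)\hat f_3(k)\,\cE\bigl[e^{2\pi\sqrt{-1}kw}\bigr].
\]
If the Fourier coefficients of the law of $w$ tend to zero, the series converges uniformly on the unit balls by the Cauchy--Schwarz inequality. Then $\rP$ is $w^*$-continuous. Otherwise, characters show that it is not. So the structure is solvable exactly when these coefficients tend to zero. This holds for some singular noises, and fails for the middle-thirds Cantor law.
\end{remark}

\begin{remark}
Assumption~\ref{as1} cannot simply be omitted from Theorem~\ref{main}. Let $y_1=y_2$ be uniform on $[0,1]$, and let $y_3$ be an independent coin. This structure is not hierarchical. However, Agent~3 can be replaced by an uninformed agent that chooses one of the finitely many maps from the coin to $\sU_3$. The resulting information is nested, so the original structure is solvable by Theorem~\ref{suff}.
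\end{remark}

\section{Conclusion}

Every static game with finite actions, integrable costs and hierarchical information has an equilibrium. Under Assumption~\ref{as1}, no other information structure offers this guarantee. This settles the question for all finite-dimensional Gaussian observations, and for all patterns of sharing finitely many independent atomless sources. We have not characterized solvability outside Assumption~\ref{as1}. The last remark shows that such a characterization must treat finite amounts of private information separately.

\end{document}
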